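\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\parheading}[1]{\smallskip\noindent\textit{#1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\pll}{\mathbin{\|}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\dist}{dist}

\title{A Uniqueness Theorem for Node Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
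A node embedding is \emph{incremental} if, when nodes are added to a network, the embedded distances around them can be computed from the old embedded distances between the points of attachment, without consulting the old network.
We prove that this requirement singles out spectral embedding.
Among continuous embeddings with the natural behavior at dissimilarities $0$ and $\infty$, those that are incremental and graph-aware are exactly the increasing functions of effective resistance.
Linearity, monotonicity, scale invariance and the triangle inequality are not assumed.
We deduce this from a complete classification without graph-awareness: every solution is assembled from single linkage, shortest paths and effective resistance.
We then allow the update to use a richer summary of the old network.
Within a natural scale-equivariant class, every embedding other than these three needs at least $2^{k-1}-1$ real numbers for $k$ points of attachment, and all except the minimum cut need infinitely many.
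\end{abstract}

\section{Introduction}
\label{sec:intro}

Node embeddings turn a network into a geometric object, and they underlie much of machine learning on graphs~\cite{Ham20}.
There are very many of them, so one would like to know which methods follow from stated principles.
Roddenberry, Zhu and Segarra~\cite{RZS21} took up this question axiomatically and found an obstruction.
An embedding that responds monotonically to all contractions of a network cannot also be \emph{graph-aware}, that is, let the distance between each pair of nodes depend on the rest of the network.
Their model was Kleinberg's impossibility theorem for clustering~\cite{Kle02}, which was followed by uniqueness theorems for single linkage~\cite{ZB09,CM10}, and they hoped for a similar development in node embedding.
However, single linkage is not graph-aware, and neither are the shortest-path metrics characterized in~\cite{SCMR19}.

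We prove a uniqueness theorem whose solution is graph-aware.
Its main axiom concerns growing networks: the embedded distances between some nodes should contain everything needed to embed new nodes attached to them.
The axiom mentions no matrices, random walks, flows or objective functions.
Nevertheless, together with graph-awareness and two regularity conditions, it forces the embedding to be the commute-time spectral embedding, up to a reparametrization of the input and output.
We also find all solutions that are not graph-aware, and we determine how much information the natural alternatives must store in order to be updated.

\section{Preliminaries}
\label{sec:prelim}

Fix a nonempty set $\cS$ of features.
A \emph{network} is a triple $N=(\cV,d,F)$, where $\cV$ is a finite nonempty set, $F:\cV\to\cS$, and the \emph{dissimilarity} $d:\cV\times\cV\to[0,\infty]$ is symmetric and vanishes on the diagonal.
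Two nodes are \emph{linked} if their dissimilarity is finite.
A network is \emph{proper} if $0<d(i,j)<\infty$ for all $i\ne j$.
The networks of~\cite{RZS21} are the proper ones. We admit the two limiting values in order to speak of duplicate nodes and of missing links.
When $\cS$ has one element, we call networks and their embeddings \emph{featureless}.

A \emph{node embedding function} $\xi$ assigns to each network $N$ a symmetric function $\phi_N:\cV\times\cV\to[0,\infty]$ that vanishes on the diagonal, in a way that does not depend on the names of the nodes.
We call $\phi_N$ the \emph{embedded distance}, although we do not assume the triangle inequality.
On networks with two nodes it has the form
\begin{equation}\label{eq:g}
  \phi_N(i,j)=g(F(i),F(j);d(i,j)),\qquad g(s,s';\cdot)=g(s',s;\cdot),
\end{equation}
so $\xi$ is self-contained in the sense of~\cite{RZS21}.

A \emph{circuit} is a finite multigraph, possibly with loops, whose edges carry labels $y_e\in[0,\infty]$.
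Given $g$, we let $G_N$ be the complete graph on $\cV$ with labels $g(F(i),F(j);d(i,j))$.
The \emph{single-linkage distance} $m(u,v)$ in a circuit is the minimum, over paths from $u$ to $v$, of the largest label on the path. It is $0$ if $u=v$ and $\infty$ if there is no path.

For a multigraph with conductances $c_e\in[0,\infty]$, nodes $u\neq v$, and $1\le p<\infty$, put
\[
  \capa_p(u,v)=\inf\Big\{\sum_e c_e|\nabla_eU|^p : U(u)=1,\ U(v)=0\Big\}.
\]
Here $U$ is a real function on the nodes, $\nabla_eU$ is its difference across $e$, and $\infty\cdot0=0$. The sum is the \emph{energy} of $U$.
The quantity $\capa_p(u,v)\in[0,\infty]$ is continuous in the conductances.
Indeed, it is an infimum of continuous functions, and so is $\capa_p(u,v)^{-1/p}$, which by duality is the least $\ell_{p/(p-1)}$ norm of $(c_e^{-1/p}\theta_e)_e$ over unit flows $\theta$ from $u$ to $v$.
The \emph{effective resistance} for edge resistances $r_e$ is $R=1/\capa_2$ with $c_e=1/r_e$, and $R(u,u)=0$.

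\section{Main Result}
\label{sec:main}

We consider four properties.
The first fixes the meaning of the extreme dissimilarities.

\begin{property}[Calibration]\label{prpt:cal}
We say that $\xi$ is \emph{calibrated} if
\begin{enumerate}
\item[(a)] each function $g(s,s';\cdot)$ in \eqref{eq:g} is an increasing bijection of $[0,\infty]$, and
\item[(b)] $d(i,j)=0$ implies $\phi_N(i,k)=\phi_N(j,k)$ for every node $k$.
\end{enumerate}
\end{property}

Thus two nodes on their own move apart as they become less similar, and duplicate nodes are sent to the same point.
An embedding whose distances fill a bounded interval is covered after rescaling that interval to $[0,\infty]$.
The second property is a qualitative form of stability.

\begin{property}[Continuity]\label{prpt:cont}
We say that $\xi$ is \emph{continuous} if, for fixed $\cV$ and $F$, each $\phi_N(i,j)\in[0,\infty]$ depends continuously on $d\in[0,\infty]^{\binom{\cV}{2}}$.
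\end{property}

To state the third property, we describe how a network grows.

\begin{defn}\label{defn:ext}
A \emph{$k$-terminal network} is a network $N$ with a list of $k\ge1$ distinct nodes, its \emph{terminals}.
An \emph{extension} $E$ consists of finitely many new nodes, their features, their mutual dissimilarities, and their dissimilarities to the $k$ terminals.
Adding these to $N$, with no links from new nodes to nonterminals of $N$, gives a network $N+E$.
Two $k$-terminal networks $N,N'$ are \emph{interchangeable} if, for every $E$, the embedded distances among the terminals and the new nodes are the same in $N+E$ and $N'+E$.
\end{defn}

\begin{property}[Incrementality]\label{prpt:inc}
We say that $\xi$ is \emph{incremental} if two $k$-terminal networks are interchangeable whenever their terminals have the same features and the same embedded distances.
\end{property}

Since nodes can be added one at a time, this is equivalent to the existence of an update rule for a single new node.
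Given any set of old nodes that contains the neighbors of the new one, the rule reads their features, their old embedded distances, and the data of the new node. It returns the new embedded distances among all of these nodes.
We make no assumption about the form of the rule.
The last property is taken from~\cite{RZS21}.

\begin{property}[Graph-awareness]\label{prpt:aware}
We say that $\xi$ is \emph{graph-aware} if, for every proper network on at least three nodes and all nodes $i\ne j$, the embedded distance between $i$ and $j$ can be changed by raising dissimilarities other than $d(i,j)$ by finite amounts.
\end{property}

\begin{theorem}\label{thm:unique}
A node embedding function is calibrated, continuous, incremental and graph-aware if and only if there are increasing bijections $f$ and $r(s,s';\cdot)=r(s',s;\cdot)$ of $[0,\infty]$ such that, for every network $N$,
\begin{equation}\label{eq:main}
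  \phi_N(i,j)=f\big(R_N(i,j)\big),
\end{equation}
where $R_N$ is the effective resistance when each pair $u,v$ is joined by a resistor of resistance $r(F(u),F(v);d(u,v))$.
\end{theorem}

The only freedom is therefore the choice of a kernel that converts dissimilarities and features into edge weights, and of a scale on which to report the result.
Theorem~\ref{thm:unique} is a case of a complete classification, in which different ranges of dissimilarity may be treated by different methods.

\begin{defn}\label{defn:layer}
A \emph{layering} is a possibly empty family of disjoint open intervals $I=(a,b)\subseteq(0,\infty)$, called \emph{layers}.
Each layer is declared \emph{geodesic} or \emph{electrical}, and carries an increasing bijection $\ell_I:[a,b]\to[0,L_I]$, where $0<L_I\le\infty$ and $L_I=\infty$ for electrical layers.
Extend $\ell_I$ by $0$ below $a$ and by $L_I$ above $b$.
For a circuit $G$, put
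\[
  \rho_I(u,v)=
  \begin{cases}
    \min\{L_I,\ \text{shortest-path distance for the lengths }\ell_I(y_e)\} & I\text{ geodesic},\\
    \text{effective resistance for the resistances }\ell_I(y_e) & I\text{ electrical}.
  \end{cases}
\]
The \emph{layered rule} $\Phi^*$ is defined as follows.
If $m(u,v)$ lies in a layer $I=(a,b)$, then $\Phi^*_G(u,v)$ is the point of $[a,b]$ at which $\ell_I$ equals $\rho_I(u,v)$.
Otherwise $\Phi^*_G(u,v)=m(u,v)$.
A \emph{layered embedding} is one of the form $\phi_N=\Phi^*_{G_N}$, where $g(s,s';\cdot)=g(s',s;\cdot)$ are arbitrary increasing bijections of $[0,\infty]$.
\end{defn}

\begin{theorem}\label{thm:class}
A node embedding function is calibrated, continuous and incremental if and only if it is a layered embedding.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}.
The central observation is that four terminals have six pairwise distances, but can be cut into two groups in seven ways.
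For an incremental embedding, the values of the seven cuts are functions of the six distances.
A topological argument turns this dependence into a linear identity, from which we recover the law for resistors in series.

\begin{remark}
None of the four properties in Theorem~\ref{thm:unique} follows from the other three.
Effective resistance with edge resistances $1+d$ fails only calibration.
Formula \eqref{eq:main}, with $f$ and $r$ both equal to the map that exchanges $1$ and $2$ and fixes everything else, fails only continuity.
The inverse minimum cut fails only incrementality (Theorem~\ref{thm:memory}), and the shortest-path distance fails only graph-awareness.
\end{remark}

\section{Examples}
\label{sec:example}

\subsection{Single Linkage and Shortest Paths}

Take $g(s,s';x)=x$.
The empty layering gives the single-linkage ultrametric.
The single geodesic layer $(0,\infty)$ with $\ell(x)=x^\alpha$ gives the minimum of $(\sum_{e\in P}d(e)^\alpha)^{1/\alpha}$ over paths $P$.
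For $\alpha=1$ this is the shortest-path distance on which Isomap is based~\cite{TdSL00}.

\subsection{Spectral Embedding}

The single electrical layer $(0,\infty)$ gives exactly the embeddings \eqref{eq:main}, with $f=\ell^{-1}$ and $r=\ell\circ g$.
For a proper network on $n$ nodes, let $\mathbf L$ be the Laplacian with edge weights $1/r$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\mathbf u_k$.
Then
\[
  R_N(i,j)=\sum_{k=2}^n\frac{(\mathbf u_k(i)-\mathbf u_k(j))^2}{\lambda_k}.
\]
Thus $f(x)=\sqrt x$ gives the commute-time embedding $i\mapsto(\mathbf u_k(i)/\sqrt{\lambda_k})_{k\ge2}$ of~\cite{FPRS07}.
The other Euclidean solutions are described by \emph{Bernstein functions}, by which we mean functions $B(t)=\lambda t+\int_{(0,\infty)}(1-e^{-st})\,d\mu(s)$ that are finite on $[0,\infty)$, with $\lambda\ge0$ and $\mu$ a positive measure.

\begin{prop}\label{prop:euclid}
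The distances \eqref{eq:main} can be realized in Euclidean space for every proper network if and only if $f^2$ is a Bernstein function.
In that case every proper network on $n$ nodes needs exactly $n-1$ dimensions.
\end{prop}

The proof is in Appendix~\ref{app:euclid}.
In particular, no embedding into a Euclidean space of fixed dimension has all four properties.

\subsection{Layered Embeddings}

It is convenient to restate our properties for circuits.
A \emph{circuit rule} assigns to every circuit $G$ a symmetric $[0,\infty]$-valued function $\Phi_G$ on pairs of nodes, zero on the diagonal and invariant under isomorphism, such that the following hold.
\begin{enumerate}
\item[(C1)] $\Phi_G$ is continuous in the labels. If $G$ is a single edge with label $y$, its two ends are at distance $y$.
\item[(C2)] Deleting an edge labeled $\infty$, or contracting an edge labeled $0$, changes no distance.
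\item[(C3)] Let $\cT$ be a set of one or two nodes common to circuits $H,H'$, with $\Phi_H=\Phi_{H'}$ on $\cT$. If a circuit $M$ shares with each of them exactly the nodes of $\cT$ and no edges, then $\Phi_{H\cup M}=\Phi_{H'\cup M}$ on the nodes of $M$.
\end{enumerate}
The rule is \emph{incremental} if (C3) holds for all nonempty $\cT$.
We again call the nodes of $\cT$ terminals.

\begin{prop}\label{prop:layered}
Every layered rule is an incremental circuit rule.
Hence every layered embedding is calibrated, continuous and incremental.
\end{prop}

\begin{proof}
Call $t\in[0,\infty]$ a \emph{threshold} if it lies in no layer.
For a layer $I=(a,b)$, we have $\rho_I=0$ exactly when $m\le a$, and $\rho_I=L_I$ when $m\ge b$.
In particular, $m\in I$ implies $\Phi^*\in(a,b]$.
It follows that, for every pair of nodes, every layer $I$ and every threshold $t$,
\begin{equation}\label{eq:data}
  \ell_I(\Phi^*)=\rho_I,\qquad \Phi^*\le t\iff m\le t .
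\end{equation}
These relations determine $\Phi^*$.
Indeed, if $y<y'$, then either $y$ is a threshold, or $y$ lies in a layer $I$ and $\ell_I(y)<\ell_I(y')$.
The value on a single edge and (C2) are immediate from the definition.

\parheading{Continuity.}
Let the labels of $G_n$ converge to those of $G$, and suppose that $\Phi^*_{G_n}(u,v)\to y'\ne y=\Phi^*_G(u,v)$.
Each $\rho_I$ is continuous, so $\ell_I(y')=\ell_I(y)$ for all $I$.
Every point strictly between $y$ and $y'$ is therefore a threshold.
Applying \eqref{eq:data} at two such points contradicts the continuity of $m$.
Since $[0,\infty]$ is compact, $\Phi^*$ is continuous.

\parheading{Incrementality.}
By \eqref{eq:data}, it suffices to check (C3) separately for each relation $m\le t$ and each $\rho_I$.
For $m\le t$ and for geodesic layers, cut a path at its visits to $\cT$.
For an electrical layer, consider the least energy of $H$ as a function of the potentials on $\cT$.
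It is infinite unless terminals at resistance zero have equal potentials.
After such terminals are identified, it is a sum of Laplacian quadratic forms $\Lambda$, one for each class of terminals at finite mutual resistance.
If $\mathbf R$ is the matrix of resistances in a class and $\Pi$ is the orthogonal projection onto vectors of sum zero, the pseudoinverse of $\Lambda$ is $-\frac12\Pi\mathbf R\Pi$.
So the resistances on $\cT$ determine the least energy, and hence the resistances between nodes of $M$ in $H\cup M$.

Finally, up to edges labeled $\infty$, we have $G_{N+E}=G_N\cup M$, where $M$ depends only on $E$ and the features of the terminals. This gives the second assertion.
\end{proof}

\begin{prop}\label{prop:aware}
A layered embedding is graph-aware if and only if $(0,\infty)$ is an electrical layer.
\end{prop}

\begin{proof}
In a proper network on at least three nodes, $R_N(i,j)$ is strictly smaller than the resistance of the edge $ij$, and it tends to that resistance as all other dissimilarities tend to $\infty$.
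So \eqref{eq:main} is graph-aware.
If $(0,\infty)$ is not an electrical layer, then by connectedness some $t\in(0,\infty)$ lies in no electrical layer.
In a triangle with label $t$ on $ij$ and labels at least $t$ on the other edges, the distance between $i$ and $j$ is always $t$. So graph-awareness fails.
\end{proof}

We will also need a star--mesh transformation for layered rules.
A \emph{star} is a circuit in which a center is joined to each terminal by one edge, called a \emph{leg}.

\begin{lemma}\label{lem:starmesh}
For every layered rule and every star $X$, there is a circuit $K$ whose nodes are the terminals of $X$ and for which $\Phi^*_K=\Phi^*_X$ on the terminals.
\end{lemma}

\begin{proof}
Let the legs have labels $y_1,\dots,y_k$, with $y_1$ the smallest.
If $y_1$ is a threshold, put $J=\{1\}$.
Otherwise let $I=(a,b)$ be the layer containing $y_1$, and put $J=\{j:y_j\in I\}$ and $r_j=\ell_I(y_j)$.
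In $K$, join terminal $1$ to each $j\notin J$ by an edge labeled $y_j$.
Join distinct $i,j\in J$ by an edge whose label lies in $(a,b]$ and has $\ell_I$-value
\[
  \min\{r_i+r_j,L_I\}\quad\text{if $I$ is geodesic},\qquad r_ir_j\sum_{l\in J}r_l^{-1}\quad\text{if $I$ is electrical}.
\]
We compare the data \eqref{eq:data} for $X$ and $K$.
For layers lying below $y_1$ and thresholds $t<y_1$, all edges of both circuits may be deleted.
For layers lying above $y_1$ and thresholds $t\ge y_1$, the legs indexed by $J$ and the edges inside $J$ may be contracted, after which the two circuits coincide.
For the layer $I$, the edges to terminals outside $J$ may be deleted. What remains is the classical star--mesh transformation for lengths or for resistances.
\end{proof}

\section{The Impossibility Theorem of Roddenberry, Zhu and Segarra}
\label{sec:imposs}

In this section networks are featureless.
Following~\cite{RZS21}, call $\xi$ \emph{consistent} if every map between networks that increases no dissimilarity also increases no embedded distance.
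Call it \emph{injectively consistent} if this holds for injective maps.
The theorem of~\cite{RZS21} says that consistency excludes graph-awareness, and injective consistency is proposed there as a way out.
For incremental embeddings, the weaker axiom holds automatically, and the failure of the stronger one can be located exactly.

\begin{prop}\label{prop:consistent}
Every calibrated, continuous and incremental featureless embedding is injectively consistent.
It is consistent if and only if it has no electrical layer.
\end{prop}

\begin{proof}
The embedding is layered by Theorem~\ref{thm:class}.
A map that increases no dissimilarity does not increase $m$, or $\rho_I$ for a geodesic layer.
If the map is injective, the same holds for electrical layers, by Rayleigh monotonicity.
Both positive claims now follow from \eqref{eq:data}.
If $y$ lies in an electrical layer $I$, map a triangle with all labels $y$ onto a single edge labeled $y$.
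For two nodes with distinct images, $\rho_I$ increases from $\frac23\ell_I(y)$ to $\ell_I(y)$.
\end{proof}

Thus consistency asks that no range of dissimilarities be electrical, while graph-awareness asks that the whole range be electrical.

\section{Proof of Theorems~\ref{thm:unique} and~\ref{thm:class}}
\label{sec:proof}

Theorem~\ref{thm:unique} follows from Theorem~\ref{thm:class} and Proposition~\ref{prop:aware}, and one direction of Theorem~\ref{thm:class} is Proposition~\ref{prop:layered}.
Let $\xi$ be calibrated, continuous and incremental. We must show that it is layered.

\subsection{From Networks to Circuits}

\begin{lemma}\label{lem:circuit}
There is an incremental circuit rule $\Phi$ such that $\phi_N=\Phi_{G_N}$ for every network $N$.
\end{lemma}

\begin{proof}
Fix $s_0\in\cS$ and put $g_0=g(s_0,s_0;\cdot)$.
From a circuit $G$, form a network $\widehat G$ with all features equal to $s_0$.
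Replace each edge $e=uv$ by a path $u,e',e'',v$ with successive dissimilarities $0,\ g_0^{-1}(y_e),\ 0$, and leave all other pairs unlinked.
We call $e'$ and $e''$ \emph{ports} at $u$ and $v$, respectively.
Let $\Phi_G$ be the restriction of $\phi_{\widehat G}$ to the nodes of $G$.
It is continuous in the labels.
Since $\widehat{H\cup M}$ and $\widehat{H'\cup M}$ arise from $\widehat H$ and $\widehat{H'}$ by the same extension, (C3) holds for every $\cT$.

For the remaining claims we use the following observation.
If $\cT\subseteq\cW\subseteq\cV$ and no node of $\cW\setminus\cT$ is linked to a node outside $\cW$, then the network is an extension of its restriction to $\cW$, with terminals $\cT$.
That restriction may therefore be replaced by any network with the same terminal features and distances.
With $|\cT|=1$, this shows that a part hanging from a single node may be removed without changing the other distances.
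Also, by Property~\ref{prpt:cal}(b), nodes joined by a chain of zero dissimilarities have the same distances to all nodes.

\parheading{A single edge.}
Consider the path $u,e',e'',v$, with arbitrary features at $u$ and $v$.
The distance between $u$ and $v$ equals that between $e'$ and $e''$.
Removing the hanging nodes $u$ and $v$ shows that it is $y_e$.

\parheading{Deletion and contraction.}
If $y_e=\infty$, both ports of $e$ are hanging and may be removed.
If $y_e=0$ and $u\ne v$, let $\cT$ consist of $u$ and the ports at $v$ other than $e''$, and let $\cW=\cT\cup\{e',e'',v\}$.
All terminal distances vanish, both in the restriction of $\widehat G$ to $\cW$ and in the restriction of $\widehat{G/e}$ to $\cT$.
Replacing the former by the latter turns $\widehat G$ into $\widehat{G/e}$.
Loops hang from a single node and never matter.

\parheading{Recovering $\phi_N$.}
For one pair $i,j$ of nodes of $N$ at a time, replace the restriction to $\{i,j\}$ by the path that represents the edge $ij$ of $G_N$.
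The two have the same terminal distance, by the case of a single edge.
The result is $\widehat{G_N}$, except that the nodes of $N$ still have their original features.
For such a node $u$, let $\cT$ be its set of ports and $\cW=\cT\cup\{u\}$.
The terminal distances vanish whatever the feature of $u$ is, so this feature may be changed to $s_0$.
Distances from $u$ are unaffected too, since they equal distances from any of its ports.
\end{proof}

\subsection{Series and Parallel Laws}
\label{sec:laws}

Let $x\oplus y$ be the distance across two edges with labels $x,y$ in series, and $x\pll y$ the distance across two such edges in parallel.
By (C1) and (C3), a two-terminal subcircuit may be replaced by a single edge labeled with its terminal distance.
Hence both operations are commutative, associative and continuous.
By (C2) and the removal of hanging parts,
\[
  x\oplus0=x,\qquad x\oplus\infty=\infty,\qquad x\pll\infty=x,\qquad x\pll0=0.
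\]

We use the structure theorem of Mostert and Shields~\cite[Theorem~B]{MS57}; see also~\cite{KMP00}.
It concerns a continuous associative operation on a compact interval for which one endpoint is an identity and the other is absorbing.
The non-idempotent elements form disjoint open intervals, which we call \emph{blocks}.
The closure of each block is a subsemigroup, topologically isomorphic to $[0,L]$ with the operation $\min\{x+y,L\}$ for some $0<L\le\infty$, where $0$ corresponds to the endpoint nearer the identity.
The product of two elements that do not lie in a common closed block is the one nearer the absorbing endpoint.

In particular, both of our operations are nondecreasing, $x\oplus y\ge\max\{x,y\}$, and $x\pll y\le\min\{x,y\}$. In each case equality holds if $x$ or $y$ is idempotent for the operation concerned.

In the next two subsections we fix a block $(a,b)$ of $\pll$.
It comes with a decreasing bijection $c:[a,b]\to[0,C]$, where $0<C\le\infty$.
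Extend $c$ by $C$ below $a$ and by $0$ above $b$. Then
\begin{equation}\label{eq:add}
  c(x\pll y)=\min\{c(x)+c(y),C\}\qquad\text{for all }x,y\in[0,\infty].
\end{equation}
For $x\in[0,C]$, let $[x]$ be the label in $[a,b]$ with $c([x])=x$. Thus $[0]=b$ and $[C]=a$.

\subsection{A Four-Terminal Identity}

Let $H$ be a circuit with terminals $\cT$, and let $\emptyset\ne A\subsetneq\cT$.
Merge $A$ into one node and $\cT\setminus A$ into another, and let $\kappa_H(A)$ be the value of $c$ at the distance between these two nodes.
We call $\kappa_H$ the \emph{cut function} of $H$.
Merging amounts to attaching edges labeled $0$, so by incrementality
\begin{equation}\label{eq:cutdet}
  \Phi_H=\Phi_{H'}\text{ on }\cT\quad\Longrightarrow\quad\kappa_H=\kappa_{H'}.
\end{equation}
By \eqref{eq:add}, gluing two circuits along $\cT$ adds their cut functions, with truncation at $C$.

For $w\in(0,C)^{\binom{\cT}{2}}$, let $K_w$ be the complete graph on $\cT$ with labels $[w_{ij}]$.
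If no truncation occurs and $|\cT|\ge3$, its cut function $\kappa$ satisfies
\begin{equation}\label{eq:mesh}
  \kappa(A)=\sum_{i\in A,\ j\notin A}w_{ij},\qquad 2w_{ij}=\kappa(i)+\kappa(j)-\kappa(ij),
\end{equation}
where we omit braces.
So in this range the terminal distances of $K_w$ determine $w$.
For $\cT=\{1,2,3,4\}$, put
\[
  \Theta(H)=\kappa_H(1)+\kappa_H(2)+\kappa_H(3)+\kappa_H(123)-\kappa_H(12)-\kappa_H(13)-\kappa_H(23).
\]
Each pair of terminals is separated by two of the first four cuts and by two of the last three.
Hence $\Theta(H\cup K_w)=\Theta(H)$ whenever no truncation occurs.

\begin{lemma}\label{lem:four}
Let $H_t$, $0\le t\le1$, be four-terminal circuits on a fixed multigraph, with labels continuous in $t$.
If all values of all $\kappa_{H_t}$ are less than $C$, then $\Theta(H_t)$ is constant.
\end{lemma}

\begin{proof}
By compactness, we can choose a closed ball $\mathcal B\subset(0,C)^6$, with center $w_0$, such that all cut values of all the circuits $H_t\cup K_w$ with $w\in\mathcal B$ are less than $C$.
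Let $\Psi_t(w)$ be the vector of the six terminal distances of $H_t\cup K_w$.
Identifying $[0,\infty]$ with $[0,1]$, we regard $\Psi_t$ as a map $\mathcal B\to\bbR^6$.
It is jointly continuous in $t$ and $w$, and injective in $w$ by \eqref{eq:cutdet} and \eqref{eq:mesh}.

Fix $t_0$.
By invariance of domain, $\Psi_{t_0}(\mathcal B)$ contains a closed ball $\mathcal B'$ of some radius $\eta>0$ about $z_0=\Psi_{t_0}(w_0)$.
For $t$ near $t_0$, we have $\|\Psi_t-\Psi_{t_0}\|\le\eta$ on $\mathcal B$, so the continuous map
\[
  z\longmapsto z_0+z-\Psi_t\big(\Psi_{t_0}^{-1}(z)\big)
\]
sends $\mathcal B'$ to itself.
Brouwer's fixed point theorem gives $w\in\mathcal B$ with $\Psi_t(w)=\Psi_{t_0}(w_0)$.
By \eqref{eq:cutdet}, the circuits $H_t\cup K_w$ and $H_{t_0}\cup K_{w_0}$ have the same cut function, so $\Theta(H_t)=\Theta(H_{t_0})$.
Thus $\Theta(H_t)$ is locally constant.
\end{proof}

\begin{lemma}\label{lem:quad}
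For every $\delta\in[0,\infty]$ and $s\in(0,C)$, the function
\[
  P_{\delta,s}(x)=c\big([x]\oplus(\delta\pll[s-x])\big),\qquad0\le x\le s,
\]
is a polynomial of degree at most two that vanishes at $0$.
\end{lemma}

\begin{proof}
Write $P=P_{\delta,s}$. Since $[0]\oplus y\ge b$ for every $y$, we have $P(0)=0$.
Let $x_1,x_2,x_3\ge0$ have sum at most $s$, and let $H_t$ be the star with legs
\[
  [tx_1],\qquad[tx_2],\qquad[tx_3],\qquad\delta\pll[s-x_1-x_2-x_3].
\]
Merging the two sides of a cut turns a star into two parallel bundles in series.
For nonempty $A\subseteq\{1,2,3\}$ and $x(A)=\sum_{i\in A}x_i$, this gives $\kappa_{H_t}(A)\le t\,x(A)<C$ and $\kappa_{H_1}(A)=P(x(A))$.
By Lemma~\ref{lem:four}, $\Theta(H_1)=\Theta(H_0)=0$. That is,
\[
  P(x_1)+P(x_2)+P(x_3)+P(x_1+x_2+x_3)=P(x_1+x_2)+P(x_1+x_3)+P(x_2+x_3).
\]
Taking $x_2=x_3=\eta$ shows that $P(x+2\eta)-2P(x+\eta)+P(x)$ does not depend on $x$.
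So on each grid $2^{-n}s\mathbb Z\cap[0,s]$, the function $P$ agrees with its quadratic interpolant at $0,s/2,s$.
Continuity finishes the proof.
\end{proof}

\subsection{The Series Law}

\begin{lemma}\label{lem:ohm}
We have $C=\infty$.
Moreover, $(a,b)$ is a block of $\oplus$, and $1/c(x\oplus y)=1/c(x)+1/c(y)$ for $x,y\in[a,b]$.
\end{lemma}

\begin{proof}
Put $\sigma(x,y)=c([x]\oplus[y])$, so that $\sigma(x,y)\le\min\{x,y\}$.
If $\delta\le a$, then $\delta\pll[s-x]=\delta$.
By Lemma~\ref{lem:quad}, the function $q_\delta(x)=c([x]\oplus\delta)$ is then a polynomial on $[0,C)$, with $q_\delta(0)=0$.

\parheading{Step 1: $a\oplus a<b$.}
Otherwise $a$ lies in a block $(a',b')$ of $\oplus$, with $b\le a\oplus a\le b'$.
Let $\ell:[a',b']\to[0,L]$ be the corresponding isomorphism. Then $\ell(b)\le2\ell(a)<\infty$.
Choose $\delta\in(a',a)$ with $0<\ell(\delta)<\ell(b)-\ell(a)$.
For $y\in[a,b]$, we have $y\oplus\delta\ge b$ exactly when $\ell(y)+\ell(\delta)\ge\ell(b)$.
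This holds for $y$ near $b$ and fails for $y$ near $a$.
So the polynomial $q_\delta$ vanishes on an interval without vanishing identically, a contradiction.
It follows from Step~1 and continuity that $q_a$ is not identically zero.

\parheading{Step 2: $C=\infty$.}
Suppose that $C<\infty$, and let $s,y\in(C/2,C)$.
For small $x$ we have $[y]\pll[s-x]=a$.
Hence the polynomials $P_{[y],s}$ and $q_a$ agree near $0$, and so on all of $[0,s]$.
At $x=s$ this reads $\sigma(s,y)=q_a(s)$.
Since $\sigma$ is symmetric, $q_a$ is constant on $(C/2,C)$, and therefore identically zero. This contradicts Step~1.

\parheading{Step 3: the form of $\sigma$.}
The polynomial $P_{\infty,s}(x)=\sigma(x,s-x)$ vanishes at $0$ and at $s$. Therefore
\begin{equation}\label{eq:h}
  \sigma(x,y)=xy\,h(x+y)\qquad(0<x,y<\infty),
\end{equation}
where $h(s)=4\sigma(s/2,s/2)/s^2$ is continuous and nonnegative.
By Step~1, $h(s)>0$ for all large $s$.

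\parheading{Step 4: a star--triangle transformation.}
Let $x_1,x_2,x_3>0$ have finite sum $s$, with $h(s)>0$.
Let $Y$ be the star with legs $[x_1],[x_2],[x_3]$, and put $w_{ij}=x_ix_jh(s)$.
By \eqref{eq:h}, $Y$ and $K_w$ have the same cut function. We claim that they have the same terminal distances.

Consider a continuous family $H_t$, $0\le t\le1$, of unions of a star and a triangle on three terminals.
Start with all legs labeled $\infty$ and all sides labeled $[1]$.
First lower the legs to $b$.
Next give the legs the labels $[\tau x_i]$, as $\tau$ runs from $0$ to $1$.
Finally raise the sides to $\infty$.
By \eqref{eq:add} and \eqref{eq:h}, $H_t$ always has the cut function of a triangle $K_{w(t)}$ with $w(t)\in(0,\infty)^3$.
Positivity comes from the sides in the first two stages, and from the star in the third.
By \eqref{eq:mesh}, $w(t)$ is continuous, and $w(1)=w$.

Let $Z$ be the set of $t$ for which $H_t$ and $K_{w(t)}$ have the same terminal distances.
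It is closed, and it contains $0$.
The map sending $w'\in(0,\infty)^3$ to the three terminal distances of $K_{w'}$ is continuous and injective, so its image is open by invariance of domain.
By \eqref{eq:cutdet} and \eqref{eq:mesh}, $t\in Z$ exactly when the terminal distances of $H_t$ lie in this image.
So $Z$ is also open, and $1\in Z$. The claim follows from (C2).

\parheading{Step 5: solving for $h$.}
Comparing the distance between terminals $1$ and $2$ in $Y$ and in $K_w$ gives $\sigma(x_1,x_2)=w_{12}+\sigma(w_{13},w_{23})$.
Put $t=x_1+x_2$ and $z=x_3$, and divide by $x_1x_2$. We obtain
\begin{equation}\label{eq:fe1}
  h(t)=h(t+z)+z^2\,h(t+z)^2\,h(\sigma(t,z))
\end{equation}
whenever $h(t+z)>0$.
Taking $z$ large shows that $h$ is positive everywhere, so \eqref{eq:fe1} holds for all $t,z>0$.
It follows that $[x]\oplus[y]=[\sigma(x,y)]$ for $x,y\in(0,\infty)$, so $\sigma$ is associative there.
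Expand $\sigma(\sigma(t,z),\eta)=\sigma(t,\sigma(z,\eta))$ using \eqref{eq:h}, divide by $tz\eta$, and let $\eta\to0$. This gives
\[
  h(t+z)\,h(\sigma(t,z))=h(t)\,h(z).
\]
Substituting into \eqref{eq:fe1} and dividing by $h(t)h(t+z)$ yields
\begin{equation}\label{eq:fe2}
  \frac1{h(t+z)}-\frac1{h(t)}=z^2h(z).
\end{equation}
Hence $z^2h(z)$ is additive and continuous, so $h(z)=\lambda/z$ for some $\lambda>0$.
Now \eqref{eq:fe2} reads $z/\lambda=\lambda z$, so $\lambda=1$.

Thus $1/\sigma(x,y)=1/x+1/y$, which is the stated identity on $(a,b)$.
By continuity, $[a,b]$ is closed under $\oplus$ and the identity holds there too.
Its $\oplus$-idempotents are exactly $a$ and $b$, so $(a,b)$ is a block of $\oplus$.
\end{proof}

\subsection{Completion of the Proof}

Take the blocks of $\oplus$ as layers.
By Lemma~\ref{lem:ohm}, they include all blocks of $\pll$. Declare those electrical, with $\ell_I=1/c$.
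Declare the others geodesic, with $\ell_I$ given by the Mostert--Shields theorem.
Let $\Phi^*$ be the resulting layered rule.

The rules $\Phi$ and $\Phi^*$ have the same series and parallel laws. To see this, let $x\le y$.
In series, both add $\ell_I$-values, with truncation at $L_I$, if $y$ lies in a layer $I$, and both give $y$ otherwise.
In parallel, both add the values of $1/\ell_I$ if $x$ lies in an electrical layer $I$, and both give $x$ otherwise.
Since hanging parts can be removed, the two rules agree on circuits with at most two nodes, and on the terminals of every star.

We show that $\Phi_G(u,v)=\Phi^*_G(u,v)$ by induction on the number $n\ge3$ of nodes of $G$.
Delete loops, combine parallel edges, and add edges labeled $\infty$, so that $G$ is a complete graph. This affects neither side.
Choose a node $z\ne u,v$, and let $X$ be the star formed by the edges at $z$.
Lemma~\ref{lem:starmesh} gives a circuit $K$ on the other $n-1$ nodes, and on these nodes
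\[
  \Phi_K=\Phi^*_K=\Phi^*_X=\Phi_X,
\]
where the first equality is the induction hypothesis.
Both rules are incremental, so replacing $X$ by $K$ changes neither $\Phi_G(u,v)$ nor $\Phi^*_G(u,v)$.
The new circuit has $n-1$ nodes, so the two values agree.
By Lemma~\ref{lem:circuit}, $\xi$ is a layered embedding.\hfill$\square$

\section{Relaxations}
\label{sec:relax}

Incrementality allows an update to see only $\binom k2$ distances.
One might hope that storing somewhat more would admit many other methods.
We now show, for a natural class of featureless embeddings, that nothing is gained until the stored information is exponential in $k$.

\subsection{Modularity}

We retain incrementality only for parts of a network that meet the rest in at most two points.
In return we assume injective consistency, and the analogue of Kleinberg's scale invariance.

\begin{property}[Modularity]
We say that $\xi$ is \emph{modular} if Property~\ref{prpt:inc} holds whenever the terminals can be split into at most two groups, with embedded distance zero inside each group.
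\end{property}

\begin{property}[Scale equivariance]
We say that $\xi$ is \emph{scale-equivariant} if multiplying $d$ by any $\lambda\in(0,\infty)$ multiplies $\phi_N$ by $\lambda$.
\end{property}

For $\alpha,\beta\in(0,\infty]$, define $\Phi^{\alpha,\beta}$ on circuits as follows.
If $\beta<\infty$, put $p=1+\beta/\alpha$ and
\[
  \Phi^{\alpha,\beta}(u,v)=\capa_p(u,v)^{-1/\beta},\qquad\text{with conductances }c_e=y_e^{-\beta}.
\]
If $\beta=\infty$, let $\Phi^{\alpha,\infty}(u,v)$ be the minimum of $(\sum_{e\in P}y_e^\alpha)^{1/\alpha}$ over paths $P$ from $u$ to $v$, read as $m(u,v)$ when $\alpha=\infty$.
Let $\xi^{\alpha,\beta}$ be the embedding obtained by using the dissimilarities as labels.
These are the monomial resistances and their limits~\cite{Gur10,Gur20}.
The case $\alpha=\beta<\infty$ is a power of effective resistance, and the case $\beta<\alpha=\infty$ is a power of the inverse minimum cut.

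\begin{theorem}\label{thm:modular}
A featureless embedding is calibrated, continuous, modular, injectively consistent and scale-equivariant if and only if it is a positive multiple of some $\xi^{\alpha,\beta}$.
\end{theorem}

\begin{proof}
Calibration, continuity, injective consistency and scale equivariance of $\xi^{\alpha,\beta}$ follow from its definition and Section~\ref{sec:prelim}.
It is layered, hence modular, when $\beta=\infty$.
When $\beta<\infty$, nodes at distance zero are joined by edges of infinite conductance and may be merged.
The least energy of a two-terminal circuit with potential difference $\Delta$ is $\capa_p\cdot|\Delta|^p$, and modularity follows.

Conversely, let $\xi$ have the five properties. After rescaling, $g(x)=x$.
Apart from (C3) with more than two terminals, the proof of Lemma~\ref{lem:circuit} uses only modularity.
So $\xi$ comes from a scale-equivariant circuit rule $\Phi$, and Section~\ref{sec:laws} applies.
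By injective consistency, adding an edge or lowering a label increases no distance. By (C2), neither does merging nodes.

\parheading{The two laws.}
The set of idempotents of $\oplus$ is invariant under scaling.
So either $\oplus$ is the maximum, and we put $\alpha=\infty$, or $(0,\infty)$ is a block, with an isomorphism $\ell:[0,\infty]\to[0,L]$.
In the second case $L=\infty$. Otherwise $x\oplus x=\infty$ for large $x$, hence for all $x>0$, contrary to continuity at $0$.
Multiplication by $\lambda$ is a continuous automorphism of $\oplus$, so $\ell(\lambda x)/\ell(x)$ depends only on $\lambda$.
Hence $\ell$ is a multiple of $x^\alpha$ for some $\alpha\in(0,\infty)$.
In the same way, either $\pll$ is the minimum, and we put $\beta=\infty$, or $x^{-\beta}$ is additive under $\pll$ for some $\beta\in(0,\infty)$.

It remains to show that $\Phi_G(u,v)=\Phi^{\alpha,\beta}_G(u,v)$ for $u\neq v$.
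By continuity and (C2), we may assume that $G$ is connected and has labels in $(0,\infty)$.
We use Rayleigh's method of shorting and cutting~\cite{DS84}.
When $\beta<\infty$, call $\Phi_G(u,v)^{-\beta}$ the \emph{value} of $G$.
Merging nodes cannot decrease the value, and deleting edges cannot increase it.

\parheading{The case $\alpha,\beta<\infty$.}
Conductances add in parallel, and their powers $c^{-1/(p-1)}$ add in series.
Let $U$, with values in $[0,1]$, attain $J=\capa_p(u,v)$, and put $\Delta_e=|\nabla_eU|$.
The currents $\theta_e=c_e\Delta_e^{p-1}$, directed toward lower potential, form an acyclic flow of size $J$ from $u$ to $v$.

Subdivide each edge with $\Delta_e>0$ at every value of $U$ that it crosses, giving conductance $\theta_e/\delta^{p-1}$ to a piece with potential drop $\delta$.
By the series law, this preserves the value.
Now merge all nodes of equal potential.
The result reduces to a chain with conductances $J/\delta_j^{p-1}$, where $\sum_j\delta_j=1$, and this chain has value $J$.
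So the value of $G$ is at most $J$.

Next decompose the flow into paths $P$ with weights $\theta_P$.
Delete the edges with $\Delta_e=0$.
Split every other edge $e$ into parallel edges of conductances $\theta_P/\Delta_e^{p-1}$, one for each $P$ containing $e$.
Up to isolated nodes, the result is obtained by merging nodes in a union of internally disjoint paths from $u$ to $v$, with values $\theta_P$.
So the value of $G$ is at least $\sum_P\theta_P=J$.

\parheading{The case $\beta<\alpha=\infty$.}
Merging each side of a minimum cut shows that the value is at most $\capa_1(u,v)$.
For the reverse inequality, decompose a maximum flow into paths.
Split each edge into parallel edges of conductances $\theta_P$ and a remainder, delete the remainder, and conclude as before.

\parheading{The case $\beta=\infty$.}
Keeping only an optimal path gives $\Phi\le\Phi^{\alpha,\infty}$.
If $\alpha<\infty$, use the lengths $y_e^\alpha$ and put $U(z)=\min\{\dist(u,z),\dist(u,v)\}$.
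Lower each length to $|\nabla_eU|$, subdivide at the values of $U$, and merge nodes of equal potential.
The result reduces to a chain of total length $\dist(u,v)$, which gives the reverse inequality.
If $\alpha=\infty$, merge all nodes $z$ with $m(u,z)<m(u,v)$, and merge all other nodes.
Every edge between the two resulting nodes has label at least $m(u,v)$, so $\Phi_G(u,v)\ge m(u,v)$.
\end{proof}

\subsection{Updates with Additional Memory}

A \emph{summary of size $D$} for $k$ terminals is a map from $k$-terminal networks to $\bbR^D$, continuous in $d$ on each fixed node set, such that networks with the same image are interchangeable.
Let $\mem(k)$ be the least size of a summary, or $\infty$ if there is none.

\begin{theorem}\label{thm:memory}
For $\xi^{\alpha,\beta}$ and every $k\ge3$, the following hold.
\begin{enumerate}
\item[(i)] If $\alpha=\beta$ or $\beta=\infty$, the embedding is incremental and $\mem(k)\le\binom k2$.
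\item[(ii)] If $\beta<\alpha=\infty$, then $\mem(k)=2^{k-1}-1$.
\item[(iii)] In all other cases, $\mem(k)=\infty$.
\end{enumerate}
Consequently, an embedding with the properties in Theorem~\ref{thm:modular} that satisfies $\mem(k)<2^{k-1}-1$ for even one $k\ge3$ is, up to a constant factor and powers of the input and output, single linkage, shortest-path distance or effective resistance.
\end{theorem}

\begin{proof}
The embeddings in (i) are layered, so the terminal distances, with $[0,\infty]$ identified with $[0,1]$, form a summary.

Let $\beta<\infty$. Consider networks that are unions of stars along $k$ common terminals, with finite conductances.
Suppose that each has a vector-valued invariant, which is equal on interchangeable networks, adds under unions, and scales linearly with the conductances.
If $n$ stars have linearly independent invariants, then $\mem(k)\ge n$.
Indeed, multiply the conductances of the $j$th star by $\tau_j$ and take the union.
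Different vectors $\tau\in(0,\infty)^n$ give different invariants.
A summary is thus a continuous injection of $(0,\infty)^n$ into $\bbR^D$, which forces $D\ge n$.

\parheading{Proof of (ii).}
Here $p=1$. For each of the $2^{k-1}-1$ bipartitions $\{A,A^c\}$ of the terminals, let $\kappa(A)$ be the least total conductance of a cut inducing it.
These numbers are continuous in $d$.
They determine all minimum cuts between terminals and new nodes after any extension, so they form a summary.
They are also an invariant of the above kind, since $\kappa(A)$ is measured by adding two nodes, at dissimilarity zero from $A$ and from $A^c$ respectively.
For a star with conductances $x\in(0,\infty)^k$, we have $\kappa(A)=\min\{x(A),x(A^c)\}$.
As functions of $x$, these are linearly independent, because each fails to be differentiable along its own hyperplane $x(A)=x(A^c)$.
So the invariants of stars span a space of dimension $2^{k-1}-1$.

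\parheading{Proof of (iii).}
Here $1<p<\infty$ and $p\ne2$. We use three terminals and leave any others isolated.
Let $e_N(t)$ be the least energy of $N$ when the terminals have potentials $0,t,1$.
For $a_1,a_3>0$, the function $Q(z)=a_1|z|^p+a_3|1-z|^p$ has a unique minimizer $t_0$, and every $t_0\in(0,1)$ arises in this way.
For any continuous function $e$ on $[0,1]$,
\begin{equation}\label{eq:probe}
  \lim_{M\to\infty}\Big(\min_{0\le z\le1}\big[MQ(z)+e(z)\big]-MQ(t_0)\Big)=e(t_0).
\end{equation}
Extend $N$ by paths through new nodes that join terminal $2$ to terminals $1$ and $3$, with overall conductances $Ma_1$ and $Ma_3$.
Then $\capa_p(1,3)$ is the minimum in \eqref{eq:probe} with $e=e_N$.
So the restriction of $e_N$ to $(0,1)$ is an invariant of the required kind.
The star with conductances $a_1,x,a_3$ has invariant
\[
  e_x(t)=\min_z\big[Q(z)+x|z-t|^p\big].
\]
Suppose that these functions on $(0,1)$, for all $a_1,a_3>0$ and $x\ge0$, span a finite-dimensional space $W$.
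Then $W$ is closed under pointwise limits.
By \eqref{eq:probe} with $M=1/x$, it contains $\lim_{x\to0}(e_x-e_0)/x=|t-t_0|^p$ for every $t_0\in(0,1)$.
If $p$ is not an even integer, these functions are linearly independent, since each fails to be analytic exactly at $t_0$. This is a contradiction.

Now let $p\ge4$ be an even integer, and fix $Q$. Then $Q''>0$ on $\bbR$, and the minimizer $z=z(t,x)$ is the unique solution of
\begin{equation}\label{eq:crit}
  Q'(z)+px(z-t)^{p-1}=0.
\end{equation}
By the implicit function theorem, $z(t,x)$ and $e_x(t)$ extend analytically near every point with $t\in\bbR$ and $x\ge0$.
Solving \eqref{eq:crit} order by order at $x=0$ requires division only by $Q''(t_0)$.
So the Taylor coefficients of $e_x(t)$ in $x$ are polynomials in $t$.
They are limits of divided differences in $x$, so they lie in $W$ and have bounded degree.
For some small $x>0$ the Taylor series converges for all $t\in[0,1]$.
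Then $e_x$ is a polynomial on $[0,1]$, and hence on $\bbR$.

The bounds $0\le e_x(t)-Q(t_0)\le x(t-t_0)^p$ on $\bbR$ now force $e_x(t)=Q(t_0)+\lambda(t-t_0)^p$ with $\lambda\le x$.
As $t\to t_0$, equation \eqref{eq:crit} gives $z-t_0=O(|t-t_0|^{p-1})=o(|t-t_0|)$.
Since $e_x(t)-Q(t_0)\ge x(z-t)^p$, we get $\lambda=x$.
But then $z=t_0$ is a minimizer for every $t$, which contradicts \eqref{eq:crit} when $t\ne t_0$.
So $W$ has infinite dimension in all cases.
\end{proof}

\section{Related Work}
\label{sec:related}

\parheading{Axiomatic approaches.}
Our framework, graph-awareness and both forms of consistency come from~\cite{RZS21}.
In clustering, Zadeh and Ben-David~\cite{ZB09} and Carlsson and M\'emoli~\cite{CM10} characterized single linkage, and functorial schemes were classified in~\cite{CM13}.
Segarra, Carlsson, M\'emoli and Ribeiro~\cite{SCMR19} characterized shortest-path projections of networks onto metric spaces.
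All of these results rest on a monotonicity axiom, whereas monotonicity is a consequence of Theorem~\ref{thm:class}.
Kuroda, Dreveton, Grossglauser and Thiran~\cite{KDGT26} recently showed that hierarchical versions of Kleinberg's axioms have uncountably many solutions.
We know of no earlier derivation of a spectral embedding from axioms of this kind.

\parheading{Distances on graphs.}
Effective resistance has long been used as a distance~\cite{KR93,FPRS07}.
Its nonlinear versions were studied by Gvishiani and Gurvich, whose work is described in~\cite{Gur10,Gur20}, and in machine learning as $p$-resistances~\cite{HL09,AvL11}.
Gurvich~\cite{Gur20} records that the monomial laws are the only monotone current--voltage laws for which the resistance of a two-terminal network is a single number.
That statement presupposes Kirchhoff's laws. Theorem~\ref{thm:modular} does not.
The identification of the two exponents in its proof is a version of Bohnenblust's characterization of $\ell_p$ sums~\cite{Boh40}.

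\parheading{Network reduction.}
It is classical that resistances and shortest paths are incremental.
For resistances, see Kigami~\cite[Chapter~2]{Kig01}, and see Baez and Fong~\cite{BF18} for a categorical treatment.
Our contribution is the converse.
The closest result in that direction is due to Kalman and Krauthgamer~\cite{KK21}.
Within a one-parameter family of flow metrics, they show that a local star--triangle transformation exists only for shortest paths, resistance and minimum cuts, and that minimum cuts have no such transformation for larger stars.
Theorem~\ref{thm:class} assumes no parametric family, and Theorem~\ref{thm:memory}(iii) rules out continuous summaries of every finite size.
An exponential lower bound for storing terminal cuts was proved by Krauthgamer and Rika~\cite{KR13}. Theorem~\ref{thm:memory}(ii) is its counterpart for continuous summaries.

\parheading{Sufficient statistics.}
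The Darmois--Koopman--Pitman theorem (see~\cite{Koo36}) says that, under regularity conditions, only exponential families have sufficient statistics of bounded dimension.
Lemma~\ref{lem:four} is in the same spirit: incrementality makes the embedded distances a sufficient statistic, and a count of dimensions forces an algebraic form.

\section{Conclusion}
\label{sec:conclusion}

Single linkage, shortest paths and the Laplacian were introduced into data analysis for unrelated reasons.
Theorem~\ref{thm:class} shows that they are the only building blocks of calibrated, continuous embeddings that can be updated from their own output.
Theorem~\ref{thm:unique} shows that graph-awareness leaves only the Laplacian.
This also limits what can be improved.
A method that departs from \eqref{eq:main}, for instance to lower the dimension or to avoid the degeneracy of resistance on large random graphs~\cite{vLRH14}, must give up one of the four properties.

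Our results concern exact updates, and a quantitative version for approximate updates remains open.
It would also be interesting to classify the embeddings that can be updated from inner products rather than distances, a class that contains resolvent kernels such as the regularized Laplacian kernel.

\appendix

\section{Proof of Proposition~\ref{prop:euclid}}
\label{app:euclid}

Put $B=f^2$.
By Schoenberg's criterion, the distances $f(R_N)$ are Euclidean exactly when
\begin{equation}\label{eq:cnd}
  \sum_{u,v}x_ux_v\,B(R_N(u,v))\le0\qquad\text{whenever }\sum_ux_u=0.
\end{equation}
The embedded points are affinely independent exactly when the inequality is strict for all such $x\ne0$.

\parheading{Sufficiency.}
Let $N$ be proper, and let $x\ne0$ have sum zero.
Then $\sum x_ux_vR_N(u,v)=-2x^\top\mathbf L^+x<0$.
Since $R_N$ gives the squared distances between distinct points of a Euclidean space, the Gaussian kernel $e^{-sR_N}$ is strictly positive definite for every $s>0$.
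Hence $\sum x_ux_v(1-e^{-sR_N(u,v)})<0$.
So \eqref{eq:cnd} holds strictly for every nonzero Bernstein function $B$, and the embedded points span $n-1$ dimensions.

\parheading{Necessity.}
If \eqref{eq:cnd} holds for proper networks, then by continuity it holds for stars with finite leg resistances.
Let $t_1,\dots,t_k\ge0$, and let $a_1,\dots,a_k$ be real numbers with sum zero.
Take a star with $n$ legs of resistance $t_i$ for each $i$.
Give weight $a_i/n$ to the end of each such leg, and weight $0$ to the center.
Then \eqref{eq:cnd} reads
\[
  \sum_{i,j}a_ia_jB(t_i+t_j)-\frac1n\sum_ia_i^2B(2t_i)\le0.
\]
Letting $n\to\infty$ gives $\sum_{i,j}a_ia_jB(t_i+t_j)\le0$. That is, $B$ is negative definite on the additive semigroup $[0,\infty)$.
A continuous nonnegative function with this property and with $B(0)=0$ is a Bernstein function~\cite[Chapter~4, \S4]{BCR84}.\hfill$\square$

\end{document}
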